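# On-line recovery of multiple Gaussian sequences: the exact price of limited memory

Claude

*Autonomous unpublished manuscript*

**Summary.** Pooling $n$ Gaussian sequences of length $m$ can make recovery as accurate as if their variances were known, and the pooled Stein weights can be updated on line from $m$ running sums. We ask how far this storage can be reduced. The effects are independent, the noise level is known and the variances are an unknown permutation of a power law with exponent $2\alpha+1$. We obtain the asymptotic minimax risk, with its constant, over all procedures that use $S$ bits and $P$ passes, provided that $n$ outgrows every power of $\log m$ and $S$ outgrows $m^{1/(2\alpha+1)}(\log m)^{2\alpha/(2\alpha+1)}$. With memory of at most that order, pooling cannot improve on the rate of individual thresholding. When $PS\le m^{1-c}$ for some $c>0$, the oracle rate is attainable if and only if $S\gtrsim m^{1/(2\alpha+1)}\log m$ and $n$ is at least a positive power of $m$. The oracle constant further requires $nPS\ge m^{1-o(1)}$. An example with bounded effects shows that the answer depends on the Gaussian tails.

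*Keywords*: Functional data; Gaussian sequence model; Memory constraint; Minimax lower bound; On-line estimation; Stein estimation

## 1. Introduction

After an orthonormal transform of each curve, a sample of densely observed functions is often idealized as a collection of Gaussian sequences,

$$Y_{ij}=\theta_{ij}+m^{-1/2}z_{ij},\qquad j=1,\dots,m,\quad i=1,2,\dots,\tag{1}$$

where the effects $\theta_{ij}\sim N(0,\lambda_j)$ and the errors $z_{ij}\sim N(0,1)$ are all independent. When the variances are known, the best estimator is the linear oracle $m\lambda_jY_{ij}/(1+m\lambda_j)$, with risk $\mathcal R_m^*=\sum_j\lambda_j/(1+m\lambda_j)$.

Koudstaal and Yao (2018) considered variances that decay like $k^{-(2\alpha+1)}$ in an unknown order. They showed that Stein weights pooled over $n$ curves attain $\{1+o(1)\}\mathcal R_m^*$, simultaneously over the curves, when $n$ lies between two positive powers of $m$. They also noted that the weights can be updated as the curves arrive, and that the recovery is parsimonious. The on-line update does not share this parsimony. It maintains $m$ sums of squares, although only about $m^{1/(2\alpha+1)}$ co-ordinates carry more signal than noise.

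Lower bounds under memory and communication constraints go back, for sparse problems, to Shamir (2014), Steinhardt and Duchi (2015) and Braverman *et al.* (2016). Dagan and Shamir (2018) treated weak correlations, and Garg *et al.* (2026) treated planted structures, including sparse principal components with a small spike. These results concern orders of magnitude. They typically bound the likelihood ratio, after truncation if necessary, and constrain the product of sample size, memory and number of passes. See also Kazemi and Jog (2026) on the information complexity of testing a coin, and Wu *et al.* (2026) on rates for streaming mean estimation. Exact constants were obtained by Zhu and Lafferty (2018) over Sobolev ellipsoids, when the final estimate is quantized but access to the data is unrestricted.

Our first contribution is the exact risk of on-line recovery in model (1), for permutations of a power law. To illustrate, put $\beta=1/(2\alpha+1)$ and allow one pass over $n=m^\gamma$ curves with $S=m^s$ bits, where $\gamma>0$ and $s>\beta$. The minimax risk for the next curve, divided by $\mathcal R_m^*$, then converges to

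$$1+\frac{\sin(\pi\beta)}{\pi}\int_0^{\tau}\frac{t^{1-\beta}}{1+t}\,\mathrm dt,\qquad \tau=\frac{(1-s-\gamma)_+}{\gamma}.\tag{2}$$

Hence no memory exponent $s<1$ retains the oracle constant throughout the range of sample sizes of Koudstaal and Yao (2018). However, every $s>\beta$ retains the oracle rate. The resources do not enter through their product: a co-ordinate with signal-to-noise ratio $t$ can be found once $n^{1+t}S$ is roughly $m$.

Our second contribution is the method behind the lower bound. We convert an arbitrary estimator into a short list of co-ordinates, and bound the contents of that list without losing a constant factor. One ingredient is a version of the distributed data processing inequality of Braverman *et al.* (2016), in which the Neyman–Pearson power function replaces the bound on the likelihood ratio. It also determines, within a factor of order $\log^2m$, the sample size needed to locate one anomalous co-ordinate for any fixed pair of distributions.

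Section 2 presents the procedure and the risk bounds. Section 3 develops the lower bound, and Section 4 treats the search problem. All proofs are in Appendix A.

## 2. Recovery with limited memory

### 2.1. Setting and risk criterion

Write $[m]=\{1,\dots,m\}$ and $\ell=\log m$. Limits are taken as $m\to\infty$, and $n\ge2$, $S$ and $P$ may depend on $m$. We write $x\gtrsim y$ for $y=O(x)$, $x\gg y$ for $y=o(x)$, and $x\asymp y$ when $x$ and $y$ have the same order.

Fix $\alpha,L>0$. We assume that, for an unknown permutation $\nu$ of $[m]$,

$$\lambda_{\nu(k)}=Lk^{-(2\alpha+1)},\qquad k\in[m].\tag{3}$$

This is a special case of the decay condition of Koudstaal and Yao (2018), and it includes their simulation model. We omit their co-ordinates beyond $m$, whose total variance is $o(\mathcal R_m^*)$. Put

$$\beta=1/(2\alpha+1),\qquad K=(Lm)^\beta,\qquad t_k=(K/k)^{1/\beta}.$$

The co-ordinate $\nu(k)$ of rank $k$ has signal-to-noise ratio $t_k$. We often work with $X_{ij}=m^{1/2}Y_{ij}$, which has variance $v_j=1+m\lambda_j$.

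An *$(n,S,P)$-procedure* reads the curves $Y_1,\dots,Y_n$ in order, $P$ times, and carries a state in $\{0,1\}^S$ from each curve to the next. An update is any measurable function of the state, the current curve, the time and a random seed that is independent of the data. The procedure then estimates $\theta_{n+1}$ from its final state $W$, the new curve $Y_{n+1}$ and the seed. The minimax risk is

$$\mathcal R_m=\mathcal R_m(n,S,P)=\inf\max_\nu\mathbf E_\nu\|\hat\theta_{n+1}-\theta_{n+1}\|^2,$$

where the infimum is over all such procedures, including those that know $\alpha$ and $L$. Working space is free while a curve is being processed.

### 2.2. Stein estimation motivated by rare exceedances

Two informal calculations suggest the answer. First, recording the positions of $J$ co-ordinates, with $J$ near $K$, takes about $J\log_2(m/K)$ bits. The memory is therefore exhausted by the co-ordinates whose ratio exceeds

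$$\tau_{\mathrm s}=\{K\log_2(m/K)/S\}^{1/\beta}.$$

Second, these positions must be discovered. Over $P$ passes we can follow up a fraction $PS/m$ of the entries of a curve, and it is natural to choose the largest. A co-ordinate with ratio $t$ is among them with probability about $(PS/m)^{1/(1+t)}$. This is likely to happen in at least one of the $n$ curves when $t$ exceeds

$$\tau_{\mathrm d}=\left[\frac{\log\{m/(nPS)\}}{\log n}\right]_+.$$

Let $\tau=\max(\tau_{\mathrm s},\tau_{\mathrm d})$. Using the oracle weights above $\tau$ and weight 0 below it gives a risk of about $\rho(\tau)K/m$, where

$$\rho(u)=\frac{\pi\beta}{\sin(\pi\beta)}+\beta\int_0^u\frac{t^{1-\beta}}{1+t}\,\mathrm dt.$$

In particular $\mathcal R_m^*\sim\rho(0)K/m$.

We now define the procedure. Replace $n$ by $\min(n,m)$ and $P$ by $\min(P,m)$, which leaves $\tau$ unchanged. Set

$$\eta=1/\ell,\qquad r=\lceil\ell^4\rceil,\qquad b=\lfloor S/\ell^2\rfloor,\qquad h^2=2[\log\{m/(PS)\}]_+.$$

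Let $J_{\max}$ be the largest integer $J\le m$ such that

$$J\log_2(3\mathrm em\ell^2/J)\le S(1-\ell^{-1/2}).\tag{4}$$

Divide the co-ordinates into $P$ groups of size at most $2m/P$, one for each pass. Divide the curves into $\lfloor n/(r+1)\rfloor$ epochs of $r+1$ consecutive curves. Starting from an empty table, carry out the following steps in every epoch of every pass.

*Step 1.* In the first curve of the epoch, find the co-ordinates of the current group with $|X_{ij}|>h$. Nominate $b$ of them uniformly at random, or all of them if there are fewer than $b$.

*Step 2.* For each nominee, average $X_{ij}^2$ over the other $r$ curves, with each square capped at $m^2$ and rounded down to a multiple of $1/m$. Round the average down to an integer power of $1+\eta$, leaving 0 unchanged. Call the result the score $\hat v_j$.

*Step 3.* Enter each nominee with $\hat v_j>1+3\eta$ in the table, replacing any earlier entry for that co-ordinate. Keep only the $J_{\max}$ entries with the largest scores.

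A new curve is recovered by $w_jY_{n+1,j}$, where $w_j=1-1/\hat v_j$ for co-ordinates in the final table and $w_j=0$ otherwise. The procedure uses neither $\alpha$ nor $L$.

### 2.3. Exact minimax risk

**Theorem 1.** Consider model (1) with variances (3). Suppose that $n\to\infty$ and $S\gg K\ell^{1-\beta}$, and let $P\ge1$ be arbitrary.

(a) We have $\mathcal R_m\ge\{1+o(1)\}\rho(\tau)K/m$. The bound also holds for the risk averaged over a uniformly distributed $\nu$.

(b) Suppose also that $\log n\gg\log\log m$. For large $m$, steps 1–3 define an $(n,S,P)$-procedure, and it attains this bound. Hence

$$\mathcal R_m(n,S,P)\sim\rho(\tau)\,L^{1/(2\alpha+1)}m^{-2\alpha/(2\alpha+1)}.$$

(c) Under the conditions of part (b), apply the same weights to $N$ further curves, where $\log N=o(K/\ell)$. For every $\nu$, with probability at least $1-m^{-2}$,

$$\max_{i\le N}\mathbf E_\nu\bigl(\|\hat\theta_{n+i}-\theta_{n+i}\|^2\mid\theta_{n+i}\bigr)\le\{1+o(1)\}\rho(\tau)K/m.$$

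Part (c) uses the simultaneous conditional risk of Koudstaal and Yao (2018). Part (a) allows arbitrary sketches of the data and arbitrary non-linear use of the new curve. Thus, under the conditions of part (b), none of these improves asymptotically on a table of Stein weights.

*Example 1.* Take $\alpha=\frac12$, the decay of Brownian motion. The limit (2) becomes $1+(2/\pi)(\sqrt\tau-\arctan\sqrt\tau)$. For one pass with $S=m^{0.6}$ it takes the following values.

| $n$ | $m^{0.4}$ | $m^{0.3}$ | $m^{0.2}$ | $m^{0.1}$ | $m^{0.04}$ |
|---|---|---|---|---|---|
| $\tau$ | 0 | 1/3 | 1 | 3 | 9 |
| $\lim\mathcal R_m/\mathcal R_m^*$ | 1 | 1.034 | 1.137 | 1.436 | 2.115 |

With unrestricted memory, every entry in the last row would be 1.

### 2.4. Risk comparisons with the oracle and with individual thresholding

The two corollaries below concern model (1) with variances (3), and they assume nothing about the growth of $n$.

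**Corollary 1.** Suppose that $PS\le m^{1-c}$ for a constant $c>0$.

(a) $\mathcal R_m\asymp\mathcal R_m^*$ if and only if $S\gtrsim K\log m$ and $\log n\gtrsim\log m$.

(b) $\mathcal R_m\sim\mathcal R_m^*$ if and only if $S\gg K\log m$ and $nPS\ge m^{1-o(1)}$.

Polynomial growth of $n$ was a sufficient condition in Koudstaal and Yao (2018). Under this memory constraint it is necessary, even for the rate. The next result covers the memory sizes that theorem 1 excludes.

**Corollary 2.** If $S=O(K\ell^{1-\beta})$, then $\mathcal R_m\asymp(\ell/m)^{2\alpha/(2\alpha+1)}$ for all $n$ and $P$. Soft thresholding of the new curve alone attains this rate.

### 2.5. The case of bounded effects

The risk of the linear oracle depends only on second moments. With limited memory the tails matter as well, because occasional large effects reveal where the signal lies.

**Theorem 2.** In model (1) with variances (3), replace the Gaussian effects by $\theta_{ij}=\pm\lambda_j^{1/2}$, with independent symmetric signs. If $nPS\le m^{1-c}$ for a constant $c>0$, the minimax risk over $(n,S,P)$-procedures has exact order $(\ell/m)^{2\alpha/(2\alpha+1)}$.

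In the last four columns of example 1, this change of distribution therefore makes the ratio to $\mathcal R_m^*$ diverge.

## 3. Connection to distributed testing

### 3.1. Transcripts and power functions

Call a function $T$ of the rows $X_1,\dots,X_n$ of a data matrix a *$B$-bit transcript* if it takes at most $2^B$ values and each of its level sets is a product set over the rows. Once the seed is fixed, the sequence of all states of an $(n,S,P)$-procedure is an $nPS$-bit transcript. Indeed, a given sequence occurs exactly when every row maps each of its recorded incoming states to the recorded outgoing state.

Call a concave non-decreasing function $f$ on $[0,\infty)$ a *power bound* for a pair of distributions $(Q,Q')$ if

$$\int\varphi\,\mathrm dQ'\le f\Bigl(\int\varphi\,\mathrm dQ\Bigr)\qquad\text{for all measurable }\varphi\text{ with }0\le\varphi\le1.$$

For discrete distributions, let $d_{\mathrm H}^2(U,V)=1-\sum_x\{U(x)V(x)\}^{1/2}$.

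**Lemma 1.** Let the entries $X_{ij}$, $i\in[n]$, $j\in[m]$, be independent with laws $Q^{(j)}$. Let $\mathbf P_0$ be the law of a $B$-bit transcript. For $j$ in a non-empty set $F\subseteq[m]$, let $\mathbf P_j$ be its law when $Q^{(j)}$ alone is replaced by $\tilde Q^{(j)}$. If $f$ is a power bound for all the pairs $(Q^{(j)},\tilde Q^{(j)})$, $j\in F$, then

$$\frac1{|F|}\sum_{j\in F}d_{\mathrm H}^2(\mathbf P_0,\mathbf P_j)\le4n\,f\Bigl(\frac{B}{n|F|}\Bigr).$$

The proof follows the scheme of Braverman *et al.* (2016). Its first step is an inequality of Jayram (2009), which rests on the cut-and-paste identity of Bar-Yossef *et al.* (2004). Its second step treats the influence of one entry on the transcript as a test function. This takes the place of truncating the likelihood ratio.

**Lemma 2.** For $0\le t'\le t$, the function $f_t(p)=2p^{1/(1+t)}$ is a power bound for the pair $(N(0,1+t'),N(0,1+t))$.

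### 3.2. From estimators to lists of co-ordinates

Let $\nu$ be uniformly distributed, and consider a procedure with a fixed seed. Write $X=X_{n+1}$, $\mu=m^{1/2}\theta_{n+1}$ and $\hat\mu=m^{1/2}\hat\theta_{n+1}$. Throughout this subsection assume that

$$R:=\mathbf E\|\hat\mu-\mu\|^2\le K\ell.\tag{5}$$

Write $\hat\mu_j=\psi_j(W,X_{-j},X_j)$, where $X_{-j}$ omits co-ordinate $j$. Let $\Phi$ be the standard normal measure. Fix $0<\delta<(1-\beta)/3$, put $a=m^{\beta+2\delta}$ and define

$$D_j=\{x:|\psi_j(W,X_{-j},x)|>1/\ell\},\qquad A_0=\{j:\Phi(D_j)>m^{-\delta}\}.$$

Thus $A_0$ lists the co-ordinates at which the estimator responds to an observation of ordinary size. Whether $j\in A_0$ does not depend on $X_j$. Let $A=A_0$ if $|A_0|\le a$, let $A=\emptyset$ otherwise, and put

$$p_k=\mathbf P\{\nu(k)\in A\}.$$

Denote by $Q_t$ the law of $X_{ij}$ at signal-to-noise ratio $t$. Lemmas 3 and 5 hold both for Gaussian effects and for the effects of theorem 2.

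**Lemma 3** (size). We have $\mathbf P(A\ne A_0)\to0$.

**Lemma 4** (storage). For Gaussian effects and every $H\in[m]$,

$$(1-\beta-2\delta)\,\ell\sum_{k\le H}p_k\le S\log2+H+O(K\ell^{1-\beta}).$$

**Lemma 5** (discovery). Let $m\ge3$ and $k\le m/2$, and let $f$ be a power bound for $(Q_{t_{k'}},Q_{t_k})$ for every $k'>m/2$. Then

$$p_k\le\frac{2a}m+6\{(n+1)f(\kappa)\}^{1/2},\qquad\kappa=\frac{2PS}m+\frac{4a\ell}{nm}.$$

Lemma 4 is a form of Fano's inequality. Its last term accounts for what the new curve itself reveals about $\nu$.

## 4. Application to other search problems

Consider the following general form of the hide-and-seek problem of Shamir (2014). All entries of an $n\times m$ matrix are independent. One unknown column has law $Q'$ and the others have law $Q$, where $Q\ne Q'$ are fixed and known. Let $n_*$ be the least $n$ for which a procedure with $S$ bits and $P$ passes identifies that column from its final state with probability at least $2/3$, wherever it lies. Define the Neyman–Pearson power function

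$$f_*(p)=\sup\Bigl\{\int\varphi\,\mathrm dQ':0\le\varphi\le1,\ \int\varphi\,\mathrm dQ\le p\Bigr\}.$$

**Theorem 3.** There are constants $C$ and $m_0$, depending only on $(Q,Q')$, such that for $m\ge m_0$, $S\ge4\log m$ and $P\ge1$,

$$\frac1{32f_*(PS/m)}\le n_*\le\frac{C\log^2m}{f_*(PS/m)}.$$

When the likelihood ratio is bounded, $f_*(p)\asymp p$ for $p\le1$, and we recover the familiar condition on the product $nPS$. In general, the trade-off is governed by the power of a single observation at small significance levels.

We close with the limits of these results. They assume independent co-ordinates and a known noise level. We have not determined the minimax constant when $\log n=O(\log\log m)$, or in the settings of corollary 2 and theorem 2. The epoch length in Section 2.2 is chosen for the asymptotic proof and is not a recommendation for moderate $m$.

## Appendix A: Proofs

Constants $C$ may depend on $\alpha$ and $L$. Except in lemmas 1 and 2, inequalities are asserted for all sufficiently large $m$.

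### A.1. Elementary facts

Let $g(t)=t^2/(1+t)$, so that $t=t/(1+t)+g(t)$. Uniformly in $u\ge0$,

$$\sum_{k\le m}\Bigl\{\frac{t_k}{1+t_k}+g(t_k)\mathbf 1(t_k<u)\Bigr\}=K\rho(u)+O(u)+o(K).\tag{6}$$

To see this, compare each sum with an integral over $x>0$ and substitute $t=(K/x)^{1/\beta}$. The two integrands are monotone on their supports and are bounded by 1 and by $u$. The range $x>m$ contributes $O(m^{2-1/\beta})$, which is $o(K)$ because $2-1/\beta<\beta$. We shall also use

$$\rho(u)\asymp(1+u)^{1-\beta},\qquad\rho'(u)\le(1+u)^{-\beta},\qquad\sum_{k>H}t_k\le CHt_H.\tag{7}$$

Suppose that a co-ordinate competes with a random number $M$ of others for $b\ge1$ places, which are allotted uniformly at random. By Jensen's inequality, it obtains a place with probability

$$\mathbf E\min\Bigl(1,\frac b{1+M}\Bigr)\ge\mathbf E\frac b{b+M}\ge\frac b{b+\mathbf EM}.\tag{8}$$

Finally, $d_{\mathrm H}^2$ lies in $[0,1]$, is convex in each argument and is at most the Kullback–Leibler divergence. Total variation satisfies $d_{\mathrm{TV}}\le\sqrt2\,d_{\mathrm H}$.

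### A.2. Proofs of lemmas 1 and 2

*Proof of lemma 1.* Fix $j\in F$. For $G\subseteq[n]$, let $U_G$ be the law of $T$ when just the entries $(i,j)$ with $i\in G$ are given the law $\tilde Q^{(j)}$. Each probability $U_G(x)$ is a product over the rows, and its $i$th factor depends on $G$ only through whether $i\in G$. For disjoint $G$ and $G'$ this gives $U_GU_{G'}=U_\emptyset U_{G\cup G'}$, so

$$d_{\mathrm H}(U_\emptyset,U_{G\cup G'})=d_{\mathrm H}(U_G,U_{G'}).$$

Take a partition $G_1,\dots,G_d$ of $[n]$, with $d$ even and empty parts allowed. Put $x_u=(U_{G_u}^{1/2}-U_\emptyset^{1/2})/\sqrt2$. Then

$$\sum_{u<u'}d_{\mathrm H}^2(U_\emptyset,U_{G_u\cup G_{u'}})=\sum_{u<u'}\|x_u-x_{u'}\|^2\le d\sum_u\|x_u\|^2=d\sum_ud_{\mathrm H}^2(U_\emptyset,U_{G_u}).$$

A uniformly chosen perfect matching contains a given pair with probability $1/(d-1)$. We can therefore merge the parts in pairs while multiplying $\sum_ud_{\mathrm H}^2(U_\emptyset,U_{G_u})$ by at most $d/(d-1)$. Start with singletons, padded with empty parts to a power of 2, and repeat. Since $\prod_{q\ge1}(1-2^{-q})^{-1}<4$,

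$$d_{\mathrm H}^2(\mathbf P_0,\mathbf P_j)\le4\sum_{i\le n}d_{\mathrm H}^2(U_\emptyset,U_{\{i\}}).\tag{9}$$

Now fix $i$. Let $U^y$ be the law of $T$ when $X_{ij}$ is set to $y$ and all other entries have their original laws. Then $U_\emptyset=\int U^y\,Q^{(j)}(\mathrm dy)$ and $U_{\{i\}}=\int U^y\,\tilde Q^{(j)}(\mathrm dy)$.

The function $\varphi(y)=d_{\mathrm H}^2(U^y,U_\emptyset)$ takes values in $[0,1]$. Its mean under $Q^{(j)}$ is at most the mutual information $I_{ij}=I(X_{ij};T)$, computed under the original laws. By convexity and the power bound,

$$d_{\mathrm H}^2(U_\emptyset,U_{\{i\}})\le\int\varphi\,\mathrm d\tilde Q^{(j)}\le f(I_{ij}).$$

Independence of the entries gives $\sum_{i,j}I_{ij}\le B\log2\le B$. Average inequality (9) over $j\in F$ and apply Jensen's inequality to $f$. $\square$

*Proof of lemma 2.* Let $\varphi$ have size $p$. The case $p=0$ follows from absolute continuity. Otherwise put $y=\log(1/p)/(1+t)$. The likelihood ratio at $x$ is at most $\exp[tx^2/\{2(1+t)\}]$, and hence at most $\mathrm e^{ty}$ when $x^2\le2(1+t)y$. The complementary set has probability at most $\mathrm e^{-y}$ under $N(0,1+t)$. The power is therefore at most $p\mathrm e^{ty}+\mathrm e^{-y}=2p^{1/(1+t)}$. $\square$

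### A.3. Proofs of lemmas 3–5

Let $\mathcal F_k$ be generated by $(\nu,W,X_{-\nu(k)})$. The pair $(\mu_{\nu(k)},X_{\nu(k)})$ is independent of $\mathcal F_k$, whereas $D_{\nu(k)}$ is determined by $\mathcal F_k$.

*Proof of lemma 3.* For $t\le1$ we have $Q_t\ge\Phi/2$ in both models. Indeed, $\mathrm dQ_t/\mathrm d\Phi$ is at least $(1+t)^{-1/2}$ for Gaussian effects and at least $\mathrm e^{-t/2}$ for random signs. For $k\ge K$, conditioning on $\mathcal F_k$ gives

$$\mathbf P\{\nu(k)\in A_0\}\le2m^\delta\,\mathbf P(|\hat\mu_{\nu(k)}|>1/\ell)\le4m^\delta\ell^2\{\mathbf E(\hat\mu_{\nu(k)}-\mu_{\nu(k)})^2+t_k\}.$$

There are at most $K$ other ranks. Expressions (5) and (7) thus yield $\mathbf E|A_0|=O(Km^\delta\ell^3)=o(a)$. Apply Markov's inequality. $\square$

*Proof of lemma 4.* Let $k_0=\lceil K\ell^{-\beta}\rceil$. The positions $\nu(1),\dots,\nu(k_0)$ have entropy at most $k_0\ell$. Given these positions, compare the law of $X$ under $\nu$ with the product normal law that has the correct variances there and variance 1 elsewhere. The Kullback–Leibler divergence is $\frac12\sum_{k>k_0}\{t_k-\log(1+t_k)\}$. Hence

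$$I(\nu;X)\le k_0\ell+\tfrac12\sum_{k>k_0}t_k=O(K\ell^{1-\beta}).$$

Since $A$ is a function of $(W,X)$, we obtain $I(\nu;A)\le S\log2+O(K\ell^{1-\beta})$.

Let $\tilde\nu$ be a uniform permutation independent of $A$. For $G\subseteq[H]$ we have $\mathbf P\{\tilde\nu(G)\subseteq A\}\le(a/m)^{|G|}$. Expanding the product gives

$$\mathbf E\,(m/a)^{|\tilde\nu([H])\cap A|}\le\mathbf E\prod_{k\le H}\Bigl[1+\frac ma\mathbf 1\{\tilde\nu(k)\in A\}\Bigr]\le2^H.$$

Apply the variational inequality $\mathbf E_UZ\le\mathrm{KL}(U\|V)+\log\mathbf E_V\mathrm e^Z$ to the laws of $(\nu,A)$ and $(\tilde\nu,A)$. It yields

$$\log(m/a)\sum_{k\le H}p_k\le I(\nu;A)+H\log2.$$

Finally, $\log(m/a)=(1-\beta-2\delta)\ell$. $\square$

*Proof of lemma 5.* Append $A$ to the sequence of states. There are at most $(m+1)^a\le2^{2a\ell}$ possible lists, and $A$ depends only on the final state and the last row. The result is therefore a transcript of the $n+1$ rows with $B=nPS+2a\ell$ bits. Let $\mathbf P_\nu$ be its law given $\nu$.

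Choose $k'$ uniformly among the ranks exceeding $m/2$, independently of $\nu$. Let $\mathbf P_{\nu,k'}$ be the law of the transcript when the ratio at position $\nu(k')$ is raised to $t_k$. Apply lemma 1 for each $\nu$, with $n+1$ rows and with $F$ the positions of the ranks exceeding $m/2$. Since $B/\{(n+1)|F|\}\le\kappa$,

$$\mathbf E\,d_{\mathrm{TV}}(\mathbf P_\nu,\mathbf P_{\nu,k'})\le\Delta:=\{8(n+1)f(\kappa)\}^{1/2}.$$

Let $\nu'$ be obtained from $\nu$ by exchanging the positions of ranks $k$ and $k'$. Then $(\nu',k')$ has the same distribution as $(\nu,k')$. Moreover $\mathbf P_{\nu',k'}=\mathbf P_{\nu,k'}$, because both have ratio $t_k$ at the two exchanged positions and agree elsewhere. The triangle inequality gives $\mathbf E\,d_{\mathrm{TV}}(\mathbf P_\nu,\mathbf P_{\nu'})\le2\Delta$. As $\nu'(k)=\nu(k')$,

$$p_k=\mathbf E\,\mathbf P_{\nu'}\{\nu(k')\in A\}\le\mathbf E\,\mathbf P_\nu\{\nu(k')\in A\}+2\Delta\le2a/m+2\Delta.$$

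The last step uses $|A|\le a$ and $|F|\ge m/2$. $\square$

### A.4. Proof of theorem 1, part (a)

Let $\nu$ be uniform, and fix a seed that does not increase the average risk. We must show that $R\ge\{1+o(1)\}K\rho(\tau)$. The hypotheses imply that $\tau=o(\ell)$. Hence $\rho(\tau)=o(\ell)$, and we may assume condition (5).

For $j=\nu(k)$ and $w=t_k/(1+t_k)$, Gaussian regression gives

$$\mathbf E\{(\hat\mu_j-\mu_j)^2\mid\mathcal F_k\}=\frac{t_k}{1+t_k}+\mathbf E\{(\hat\mu_j-wX_j)^2\mid\mathcal F_k\}.\tag{10}$$

If $\tau\to0$, the first term and equation (6) suffice. By passing to subsequences, we may therefore assume that $\tau\ge c_0>0$.

Fix $0<\epsilon<1/4$, and put $J=K\tau^{-\beta}$ and $H=\lfloor J/\epsilon\rfloor$. Then $J\to\infty$, $H=O(K)$ and $t_k=\tau(J/k)^{1/\beta}$. Choose $\delta$ so small that

$$\zeta:=1-\frac{3\delta}{1-\beta}>\frac1{1+\epsilon}.$$

*Step 1: the loss at an unlisted co-ordinate.* For $\epsilon J<k\le H$, the ratios $t_k$ are bounded away from 0 and are uniformly $o(\ell)$. On the event $j=\nu(k)\notin A_0$, lemma 2 gives

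$$\mathbf P(X_j\in D_j\mid\mathcal F_k)\le2m^{-\delta/(1+t_k)}=o(1).$$

Outside $D_j$ we have $(\hat\mu_j-wX_j)^2\ge(wX_j)^2-2|wX_j|/\ell$. Also $wX_j\sim N\{0,g(t_k)\}$. By the Cauchy–Schwarz inequality, the last term of equation (10) is at least

$$g(t_k)\bigl[1-\{3\mathbf P(X_j\in D_j\mid\mathcal F_k)\}^{1/2}\bigr]-2g(t_k)^{1/2}/\ell=\{1-o(1)\}g(t_k),$$

uniformly over these ranks. Their values $g(t_k)$ sum to $O(J\tau)$ for fixed $\epsilon$. Lemma 3 therefore gives

$$R\ge\sum_{k\le m}\frac{t_k}{1+t_k}+\sum_{\epsilon J<k\le H}(1-p_k)g(t_k)-o(J\tau).\tag{11}$$

*Step 2: the number of listed signals.* We claim that

$$\sum_{k\le H}p_k\le(1+2\epsilon)J.\tag{12}$$

Suppose first that $\tau=\tau_{\mathrm s}$. Then $S\log2=J\log(m/K)=\{1-\beta+o(1)\}J\ell$. Both $H$ and $K\ell^{1-\beta}=J\ell(\tau/\ell)^\beta$ are $o(J\ell)$. Since $(1-\beta)/(1-\beta-2\delta)<1/\zeta<1+\epsilon$, lemma 4 proves the claim.

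Suppose instead that $\tau=\tau_{\mathrm d}$. Then $PS/m=n^{-1-\tau}$, and $n^\tau\le m^{1-\beta}$ because $S\ge m^\beta$. Hence

$$4a\ell/m\le m^{-(1-\beta-3\delta)}\le n^{-\zeta\tau},\qquad\text{so}\qquad\kappa\le3n^{-1-\zeta\tau}.$$

For $(1+\epsilon)J<k\le H$ we have $t_k\le\tau/(1+\epsilon)$. By the choice of $\zeta$ and the bound $\tau\ge c_0$, there is a constant $c_1>0$ such that $(1+\zeta\tau)/(1+t_k)\ge1+c_1$. It follows that

$$(n+1)f_{t_k}(\kappa)\le12n^{-c_1}\to0.$$

Lemmas 2 and 5 show that $p_k\to0$ uniformly over these ranks. The smaller ranks contribute at most $(1+\epsilon)J$, so the claim holds again.

*Step 3: summation.* The sequence $g(t_k)$ decreases and $0\le p_k\le1$. Subject to inequality (12), the second sum in inequality (11) is smallest when the $p_k$ are concentrated on its first terms. That sum is thus at least $\sum_{(1+4\epsilon)J<k\le H}g(t_k)$.

By expression (7), this falls short of $\sum_{J<k\le m}g(t_k)$ by at most $C(\epsilon+\epsilon^{1/\beta-1})J\tau$. Moreover $J\tau=K\tau^{1-\beta}\le CK\rho(\tau)$. Equation (6), with $u=\tau$, now gives

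$$R\ge\{1-C(\epsilon+\epsilon^{1/\beta-1})-o(1)\}K\rho(\tau).$$

Let $\epsilon\downarrow0$. $\square$

### A.5. Proof of theorem 1, parts (b) and (c)

*Memory.* A score in the table is a power of $1+\eta$ in $(1,m^2]$, so it takes at most $3\ell^2$ values. There are therefore at most $(3\mathrm em\ell^2/J_{\max})^{J_{\max}}$ tables. The nominees and their running sums occupy $O(b\ell)=O(S/\ell)$ bits. By condition (4), the total is at most $S$.

Fix $\nu$ and $0<\epsilon<1$. For $q=1,2$, define $u_q$ by $1+u_q=(1+q\epsilon)(1+\tau)$. The bounds below do not depend on $\nu$.

*Accuracy of the scores.* We have $\mathbf P(|\chi_r^2/r-1|>\eta)\le2\exp(-r\eta^2/8)$. Hence, outside an event of probability at most $2m^2\exp(-\ell^2/8)$, the mean square of every co-ordinate $j$ over the last $r$ curves of every epoch lies between $(1-\eta)v_j$ and $(1+\eta)v_j$. The cap is then inactive, since $2r(1+Lm)\le m^2$. After rounding, every computed score satisfies

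$$(1-3\eta)v_j\le\hat v_j\le(1+\eta)v_j.\tag{13}$$

In particular, only co-ordinates with $v_j>1+\eta$ enter the table. There are at most $K\ell^\beta$ of them.

*Discovery.* Let $v_j\ge1+u_2$. We have $h^2/2\le(1+\tau)\log n$ and $h^2\le2\ell$. For a standard normal $Z$, $\mathbf P(|Z|>x)\ge C^{-1}(1+x)^{-1}\mathrm e^{-x^2/2}$ when $x\ge0$. Thus

$$\mathbf P(|X_{ij}|>h)\ge C^{-1}\ell^{-1/2}n^{-1/(1+2\epsilon)}.$$

The number $M$ of other exceedances in the same curve and group is independent of $X_{ij}$. Separating the variances above and below $1+\eta$ gives

$$\mathbf EM\le K\ell^\beta+\frac{2m}P\exp\Bigl\{-\frac{h^2}{2(1+\eta)}\Bigr\}\le K\ell^\beta+2\mathrm eS\le S\ell.$$

By inequality (8), an exceedance at $j$ is nominated with probability at least $1/(3\ell^3)$. Nominations are independent across the epochs of its pass, and there are at least $n/(2\ell^4)$ such epochs. The probability that $j$ is never nominated is at most

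$$\exp\{-C^{-1}\ell^{-8}n^{2\epsilon/(1+2\epsilon)}\}\le m^{-4},$$

because $\log n\gg\log\ell$. Let $\mathcal E$ be the event that inequality (13) always holds and that every $j$ with $v_j\ge1+u_2$ is nominated. Then $\mathbf P(\mathcal E^{\mathrm c})\le m^{-2}$.

*Retention.* At most $J_1=\lfloor Ku_1^{-\beta}\rfloor$ co-ordinates have variance exceeding $1+u_1$. Since $\epsilon\le u_1\le\ell$ and $u_1\ge(1+\epsilon)\tau_{\mathrm s}$,

$$J_1\log_2(3\mathrm em\ell^2/J_1)\sim Ku_1^{-\beta}\log_2(m/K)=S(\tau_{\mathrm s}/u_1)^\beta\le(1+\epsilon)^{-\beta}S.$$

Hence $J_1\le J_{\max}$. On $\mathcal E$, every score of a co-ordinate with $v_j\ge1+u_2$ exceeds $1+3\eta$. It also exceeds every score of every co-ordinate with variance at most $1+u_1$. All co-ordinates with $v_j\ge1+u_2$ therefore enter the table and stay there.

*Risk.* Given the weights, the expected loss in $\mu_j$ is

$$(1-w_j)^2(v_j-1)+w_j^2=(1-1/v_j)+v_j(w_j-1+1/v_j)^2.$$

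On $\mathcal E$, the last term is at most $16\eta^2$ for each entry in the table, by inequality (13). These terms sum to $O(K\ell^{\beta-2})$. Outside the table the last term is $g(v_j-1)$, and $v_j-1<u_2$. On $\mathcal E^{\mathrm c}$, the total loss is at most $\sum_jv_j=O(m)$.

By expressions (6) and (7), $m$ times the risk is at most

$$K\rho(u_2)+o(K)\le\{1+C\epsilon+o(1)\}K\rho(\tau).$$

The procedure does not depend on $\epsilon$, so part (b) follows.

*Conditional risks.* Given the effects of a new curve, $m$ times its risk is

$$\sum_j\omega_j\xi_j^2+\sum_j\mathbf Ew_j^2,\qquad\omega_j=(v_j-1)\mathbf E(1-w_j)^2,$$

where the standardized effects $\xi_j$ are independent $N(0,1)$. The description of $\mathcal E$ gives $\max_j\omega_j\le u_2+3\le\ell$. Part (b) gives $\sum_j\omega_j\le2K\rho(\tau)$.

Lemma 1 of Laurent and Massart (2000) states that, for non-negative $\omega_j$ and $x>0$,

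$$\mathbf P\Bigl\{\sum_j\omega_j(\xi_j^2-1)>2\|\omega\|_2x^{1/2}+2\|\omega\|_\infty x\Bigr\}\le\mathrm e^{-x}.$$

Take $x=\log N+2\ell$. Since $\ell x=o(K)$ and $\|\omega\|_2^2\le2\ell K\rho(\tau)$, the deviation is $o\{K\rho(\tau)\}$. A union bound over the $N$ curves proves part (c). $\square$

### A.6. Proofs of the corollaries

We always have $\mathcal R_m\ge\mathcal R_m^*$, and $\mathcal R_m$ is non-increasing in $n$ and in $S$.

*Proof of corollary 1.* The conditions in part (a) make $\tau$ bounded. Those in part (b) imply that $n\ge m^{c/2}$ and $\tau\to0$. Sufficiency follows from theorem 1, part (b).

Conversely, suppose that $\mathcal R_m=O(\mathcal R_m^*)$. Apply theorem 1, part (a), with

$$n'=\max(n,\lceil\ell\rceil),\qquad S'=\max(S,\lceil K\ell^{1-\beta/2}\rceil).$$

The corresponding thresholds $\tau'_{\mathrm s}$ and $\tau'_{\mathrm d}$ must be bounded. The first gives $S'\gtrsim K\ell$, and hence $S'=S$ eventually. The second gives

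$$c\ell\le\log\{m/(PS)\}\le(1+\tau_{\mathrm d}')\log n',$$

so $\log n'\gtrsim\ell$ and $n'=n$ eventually. This proves part (a).

If $\mathcal R_m\sim\mathcal R_m^*$, the same lower bound forces $\tau\to0$. From $\tau_{\mathrm s}\to0$ we obtain $S\gg K\ell$. From $\tau_{\mathrm d}\to0$ we obtain $nPS\ge m^{1-o(1)}$, since $n<m$ whenever $\tau_{\mathrm d}>0$. $\square$

*Proof of corollary 2.* Soft thresholding of an $N(\mu,1)$ observation at $(2\ell)^{1/2}$ has risk at most $m^{-1}+\min(\mu^2,1+2\ell)$; see Donoho and Johnstone (1994) and Johnstone (2019), chapter 8. Hence

$$m\mathcal R_m\le1+\sum_k\min(t_k,1+2\ell)=O(K\ell^{1-\beta}).\tag{14}$$

Suppose that $y_m=m\mathcal R_m/(K\ell^{1-\beta})\to0$ along a subsequence. Increase $n$ to $\max(n,m)$ and $S$ to $\lceil K\ell^{1-\beta}y_m^{-\beta}\rceil$. Theorem 1, part (a), then applies with $\tau\asymp y_m\ell$. It gives $y_m\gtrsim y_m^{1-\beta}$, which is a contradiction. $\square$

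### A.7. Proof of theorem 2

The upper bound (14) uses only second moments, so it remains valid. For the lower bound, take $\nu$ uniform and fix the seed as before. We may assume condition (5), and that $c\le(1-\beta)/2$. Put $\delta=(1-\beta)/8$ and $q=4/c$.

Here $Q_t$ is the equal mixture of $N(\pm t^{1/2},1)$. By Minkowski's inequality, its density with respect to $\Phi$ has $L^q(\Phi)$-norm at most $\mathrm e^{qt/2}$. For $0\le\varphi\le1$, Hölder's inequality gives

$$\int\varphi\,\mathrm dQ_t\le\mathrm e^{qt/2}\Bigl(\int\varphi\,\mathrm d\Phi\Bigr)^{1-1/q}.\tag{15}$$

Since $Q_{t_{k'}}\ge\Phi/2$ for $k'>m/2$, lemma 5 applies with $f(p)=\mathrm e^{qt_k/2}(2p)^{1-1/q}$. We have $2a\ell\le m^{1-c}$, so $\kappa\le4m^{-c}/n$. As $n\le m$,

$$(n+1)f(\kappa)\le16\mathrm e^{qt_k/2}m^{2/q-c}=16\mathrm e^{qt_k/2}m^{-c/2}.$$

Let $c_2=\min(c,\delta)/(2q)$, and consider the ranks with $c_2\ell/2\le t_k\le c_2\ell$. Their number has order $K\ell^{-\beta}$. The last display shows that $p_k\to0$ uniformly over them.

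If $\nu(k)\notin A_0$, inequality (15) bounds the conditional probability of $|\hat\mu_{\nu(k)}|>1/\ell$ by $m^{-\delta/4}$. Together with lemma 3, this shows that $|\hat\mu_{\nu(k)}|\le1/\ell$ with probability tending to 1, uniformly over these ranks. But $|\mu_{\nu(k)}|=t_k^{1/2}$. Each such rank therefore contributes at least $\{1-o(1)\}t_k$ to $R$, and $R\gtrsim K\ell^{1-\beta}$. $\square$

### A.8. Proof of theorem 3

Mixing tests shows that $f_*$ is concave, so it is a power bound for $(Q,Q')$. Also $f_*(p)\ge\min(p,1)$.

For the lower bound, fix a seed for which the success probability, averaged over the hidden column, is at least $2/3$. When every column has law $Q$, the probabilities of the $m$ answers sum to at most 1. Lemma 1, with $F=[m]$ and $B=nPS$, gives

$$2/3\le1/m+\{8nf_*(PS/m)\}^{1/2}.$$

For $m\ge6$ this is the stated lower bound.

For the upper bound we may assume that $P\le m$. Choose a set $D$ with $Q'(D)>Q(D)$. By Hoeffding's inequality, the frequency of $D$ in $r=O(\ell)$ observations distinguishes $Q$ from $Q'$, with both error probabilities at most $m^{-4}$.

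Use groups and epochs as in Section 2.2, with this $r$ and with $b=\lfloor S/(4\ell)\rfloor$. In the first row of an epoch, apply a most powerful test of level $p=\min(1,PS/m)$ to each entry in the current group. Nominate up to $b$ of the rejections uniformly at random. Apply the frequency test to the nominees over the next $r$ rows, and record the first column that it accepts as $Q'$. The indices, the counters and the answer occupy at most $2b\ell+2\ell\le S$ bits.

The expected number of competitors of the hidden column is at most $2mp/P\le2S$. By inequality (8), it is nominated in each epoch of its pass with probability at least $f_*(p)/(17\ell)$. After $\lceil34\ell/f_*(p)\rceil\le m^2$ epochs, it has been missed with probability at most $\mathrm e^{-2}$. The probability of an error in any frequency test is at most $m^3m^{-4}$. These two probabilities sum to less than $1/3$ for large $m$, and the procedure uses $O\{\ell^2/f_*(p)\}$ rows. $\square$
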